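\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\tx}{\tilde{x}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\tp}{\tilde{p}}
\newcommand{\ps}{p^{\star}}
\newcommand{\Kb}{\bar{K}_{\tilde{x}}}

\begin{document}

\title{A short convergence proof for parameter and state estimation with the supervisory observer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-4em}

\begin{abstract}
We give a short proof of the two convergence theorems of Chong, Ne\v{s}i\'{c}, Postoyan and Kuhlmann for the supervisory observer, which estimates the parameter and the state of a nonlinear continuous-time system by choosing among a bank of state observers. The parameter lies in a compact set, the solutions are bounded, the output map is continuous, the observers are exponentially convergent and robust to parameter errors, and the output errors are persistently exciting. Under these conditions, both estimation errors fall below any prescribed margin in finite time once the parameter set is sampled finely enough. The proof rests on one chain of inequalities and dominated convergence. The zoom-in policy is treated by applying the same argument finitely many times. In that case the update period must be long enough, excitation is required on each update interval, and the settling time is a multiple of the period. Three scalar examples show that continuity and the last two provisos, which the original statements do not spell out, cannot be dropped.
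\end{abstract}

\section{Introduction}\label{sec:intro}

Recovering both the state and the parameters of a nonlinear system from its input and output is difficult, even when a state observer is available for every known parameter value. The supervisory observer of Chong, Ne\v{s}i\'{c}, Postoyan and Kuhlmann \cite{cnpk} turns such a family of observers into a joint estimator. It runs one observer for each of finitely many parameter samples and selects the one whose filtered output error is smallest. The main results of \cite{cnpk} say that any accuracy is reached with enough observers, both when the samples are fixed (Theorem~1 there) and when they are periodically redrawn from a shrinking box (Theorem~2 there).\footnote{Statements and numbering of \cite{cnpk} refer to the arXiv version of March 2014.}

In this paper, we derive both theorems from a single lemma about two observers. We assume bounded solutions, a robust Lyapunov inequality for the observers and persistency of excitation (PE), as in \cite{cnpk}, together with continuity of the output map. The idea is to compare the selected observer $i$ with the observer $j$ whose sample is nearest to the true parameter. Their monitoring signals satisfy
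\[
e^{-\lambda T_f}\alpha_{\ty}(|\tp_i|)\;\le\;\mu_i(t)\;\le\;\mu_j(t)\;=\;\int_0^t e^{-\lambda s}|\ty_j(t-s)|^2\,ds,
\]
where $\tp$ and $\ty$ denote parameter and output errors, and $(\alpha_{\ty},T_f)$ are the level and the window of the excitation. We let $t\to\infty$ and $\tp_j\to0$ \emph{simultaneously}. The right-hand side tends to zero by dominated convergence, and hence so does $\tp_i$.

The architecture originates in supervisory control \cite[Chapter 6]{liberzonbook}, and the zoom in quantized control \cite{liberzonq}. The analysis in \cite{cnpk} first constructs an input-to-state gain. It then encloses each monitoring signal between two class $\mathcal K_\infty$ functions, up to an offset, using a Lipschitz bound on the output map and a splitting of the integral with several tolerances and waiting times. These functions are inverted to treat fixed samples. The zoom is treated through a contraction inequality over a range of scales and a distinction between two regimes. The two lemmas behind this analysis are reused in \cite{direct} for another sampling policy. The scheme has also been extended to slowly varying parameters \cite{cuevas} and to noisy discrete-time systems \cite{meijer}, which we do not consider. We are not aware of an earlier simplification of the proof.

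The joint limit removes the constructed comparison functions, their inverses, the Lipschitz bound and the splitting. For the zoom, we fix in advance a number $m$ of updates and use one tolerance for all of them. After these updates every sample is accurate, so the selection no longer matters. The argument also gives slightly more than \cite{cnpk}: the output map need not be differentiable, and the state error meets its margin after a uniform finite time instead of asymptotically.

Several ingredients are borrowed. The comparison with the nearest sample, the first inequality above and the integration of the Lyapunov inequality come from \cite{cnpk}. That the true parameter may harmlessly leave the box at a late stage is noted in \cite{cnpk,meijer}. The passage to the limit follows the pattern of consistency proofs for M-estimators \cite[Section 5.2]{vdv}, and the state error is carried across updates by the usual dwell-time argument \cite[Section 3.2]{liberzonbook}, \cite{vu}. No result of these works is invoked in the proofs.

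We state three points as the proofs in \cite{cnpk} use them, which differs from a literal reading of the statements there.
\begin{enumerate}
\item The output map is continuous. The statements in \cite{cnpk} impose no regularity on it, while the proof of Lemma~2 there takes it to be continuously differentiable.
\item Under dynamic sampling, the settling time depends on the update period. It is chosen after the period in the proof of \cite[Theorem 2]{cnpk}, but is quantified before it in the statement.
\item Under dynamic sampling, the PE condition holds on each update interval. This is what allows \cite{cnpk} to apply its Lemma~2 after every update.
\end{enumerate}
The conclusion is false if any one of these points is omitted, as we show by examples.

Sections \ref{sec:prelim} and \ref{sec:prob} fix the notation and the setting. Sections \ref{sec:static} and \ref{sec:dynamic} describe the two sampling policies and state the theorems. The examples are in Section \ref{sec:examples} and closing comments in Section \ref{sec:concl}. The theorems are proved in the Appendix, which does not depend on the examples.

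\section{Preliminaries}\label{sec:prelim}

We write $\mathbb N=\{0,1,\dots\}$. Throughout, $|\cdot|$ is the infinity norm and $\mathcal H(\xi,r):=\{z:|z-\xi|\le r\}$. The set $\mathcal M_\Delta$ consists of the piecewise continuous functions on $[0,\infty)$ with values in $\mathcal H(0,\Delta)$. The distance from a point $p$ to a finite set $S$ is $d(p,S):=\min_{q\in S}|p-q|$, and $z(t^-)$ is the left limit of $z$ at $t$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. The class $\mathcal{KL}$ has its usual meaning; we only use that its members tend to zero as their second argument tends to infinity.

\section{Problem formulation}\label{sec:prob}

The plant is
\begin{equation}\label{eq:plant}
\dot x=f(x,\ps,u),\qquad y=h(x,\ps),
\end{equation}
with state $x\in\mathbb R^{n_x}$, input $u\in\mathbb R^{n_u}$ and output $y\in\mathbb R^{n_y}$. The constant parameter $\ps$ is an unknown element of a known compact set $\Theta\subset\mathbb R^{n_p}$. For piecewise continuous inputs, the solutions of the plant and of the observers below are taken to be unique and to exist on $[0,\infty)$. The task is to estimate $\ps$ and $x$ from $u$ and $y$.

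\begin{assum}\label{ass:bounded}
For all $\Delta_x,\Delta_u>0$ there is $K_x>0$ such that $|x(0)|\le\Delta_x$ and $u\in\mathcal M_{\Delta_u}$ imply $|x(t)|\le K_x$ for all $t\ge0$. \hfill$\Box$
\end{assum}

\section{Supervisory observer with static sampling}\label{sec:static}

\subsection{Description}

We recall the scheme of \cite[Section IV]{cnpk}.

\subsubsection{Sampling}
For each $N\ge1$, a set $\widehat\Theta=\{p_1,\dots,p_N\}\subset\Theta$ is given, in such a way that
\begin{equation}\label{eq:dense}
d(\ps,\widehat\Theta)\to0\qquad\text{as }N\to\infty.
\end{equation}

\subsubsection{Multi-observer}
The sample $p_i$ is assigned the observer
\begin{equation}\label{eq:obs}
\dot{\hat x}_i=\hat f(\hat x_i,p_i,u,y),\qquad \hat y_i=h(\hat x_i,p_i),
\end{equation}
whose errors are $\tx_i:=\hat x_i-x$, $\ty_i:=\hat y_i-y$ and $\tp_i:=p_i-\ps$.

\begin{assum}\label{ass:lyap}
There are constants $a_1,a_2,\lambda_0>0$ and a continuous function $\tilde\gamma:\mathbb R^{n_p}\times\mathbb R^{n_x}\times\mathbb R^{n_u}\to[0,\infty)$, with $\tilde\gamma(0,\cdot,\cdot)=0$, such that each $p\in\Theta$ admits a continuously differentiable function $V_p$ satisfying
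\begin{gather*}
a_1|\xi|^2\le V_p(\xi)\le a_2|\xi|^2,\\
\big\langle\nabla V_p(\xi),\,\hat f(x+\xi,p,u,h(x,\ps))-f(x,\ps,u)\big\rangle\le-\lambda_0V_p(\xi)+\tilde\gamma(p-\ps,x,u)
\end{gather*}
for all $\xi,x\in\mathbb R^{n_x}$ and $u\in\mathbb R^{n_u}$. \hfill$\Box$
\end{assum}

\subsubsection{Monitoring signals}
For a fixed $\lambda>0$, observer $i$ is scored by
\begin{equation}\label{eq:mu}
\mu_i(t)=\int_0^te^{-\lambda(t-s)}|\ty_i(s)|^2\,ds.
\end{equation}
The PE condition involves a function $\alpha_{\ty}\in\mathcal K_\infty$ and a constant $T_f>0$, which do not depend on $N$ or on the samples.

\begin{assum}\label{ass:pe}
Along the solution under consideration, the inequality
\begin{equation}\label{eq:pe}
\int_{t-T_f}^t|\ty_i(s)|^2\,ds\ge\alpha_{\ty}(|\tp_i|)
\end{equation}
holds for all $i\in\{1,\dots,N\}$ and $t\ge T_f$. \hfill$\Box$
\end{assum}

In \cite{cnpk}, a pair $(\alpha_{\ty},T_f)$ is attached to each choice of bounds on the initial conditions and the input. Some input is assumed to achieve \eqref{eq:pe}, and the conclusions concern the inputs that do. We allow an arbitrary pair, so this formulation is included.

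\subsubsection{Selection and estimates}
With ties broken in any manner, the supervisor returns
\begin{equation}\label{eq:select}
\sigma(t)\in\operatorname*{arg\,min}_{1\le i\le N}\mu_i(t),\qquad \hat p(t):=p_{\sigma(t)},\qquad \hat x(t):=\hat x_{\sigma(t)}(t).
\end{equation}

\subsection{Convergence guarantees}

Both theorems concern solutions that satisfy
\begin{equation}\label{eq:data}
|x(0)|\le\Delta_x,\qquad \max_{1\le i\le N}|\tx_i(0)|\le\Delta_{\tx},\qquad u\in\mathcal M_{\Delta_u}.
\end{equation}

\begin{thm}\label{thm:static}
Consider the plant \eqref{eq:plant} and the scheme \eqref{eq:dense}--\eqref{eq:mu}, \eqref{eq:select}. Let $h$ be continuous and let Assumptions \ref{ass:bounded} and \ref{ass:lyap} hold. Given $\Delta_{\tx},\Delta_x,\Delta_u>0$, a pair $(\alpha_{\ty},T_f)$ and margins $\nu_{\tp},\nu_{\tx}>0$, there are $T,\Kb>0$ and $N^\star\in\mathbb N$ with the following property. If $N\ge N^\star$, every solution that satisfies \eqref{eq:data} and Assumption \ref{ass:pe} obeys
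\begin{equation}\label{eq:concl}
\begin{aligned}
|\hat p(t)-\ps|\le\nu_{\tp}\quad\text{and}\quad|\hat x(t)-x(t)|&\le\nu_{\tx}&&\forall t\ge T,\\
|\hat x(t)-x(t)|&\le\Kb&&\forall t\ge0.
\end{aligned}
\end{equation}
\hfill$\Box$
\end{thm}

In particular $\limsup_{t\to\infty}|\hat x(t)-x(t)|\le\nu_{\tx}$, which is the form of the state guarantee in \cite[Theorem 1]{cnpk}.

\section{Supervisory observer with dynamic sampling}\label{sec:dynamic}

\subsection{Description}\label{sec:dyndesc}

Following \cite[Section V]{cnpk}, let $\Theta$ be a hypercube of edge length $2\Delta$. Choose a zooming factor $\alpha\in(0,1)$ and an update period $T_d>0$, and put $t_k:=kT_d$ and $\Delta(k):=\alpha^k\Delta$. The boxes to be sampled are
\begin{equation}\label{eq:boxes}
\Theta(0):=\Theta,\qquad\Theta(k+1):=\Theta(k)\cap\mathcal H\big(\hat p(t_{k+1}^-),\Delta(k+1)\big).
\end{equation}
On $[t_k,t_{k+1})$, the observers \eqref{eq:obs} use samples $\widehat\Theta(k)=\{p_1(k),\dots,p_N(k)\}\subset\Theta(k)$ such that
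\begin{equation}\label{eq:dynsampling}
\ps\in\Theta(k)\quad\Longrightarrow\quad d(\ps,\widehat\Theta(k))\le\pi(\Delta,N),
\end{equation}
where $\pi\in\mathcal{KL}$ is fixed. The states $\hat x_i$ are continuous across updates, whereas the monitoring signals restart from zero:
\begin{equation}\label{eq:mudyn}
\mu_i(t)=\int_{t_k}^te^{-\lambda(t-s)}|\ty_i(s)|^2\,ds,\qquad t\in[t_k,t_{k+1}).
\end{equation}
The estimates are given by \eqref{eq:select} with the current samples. In \eqref{eq:boxes}, $\hat p(t_{k+1}^-)$ stands for $p_i(k)$, where $i$ is any minimiser of $\mu_i(t_{k+1}^-)$. When $\hat p$ has a left limit at $t_{k+1}$, that limit is of this form, by continuity of the integrals in \eqref{eq:mudyn}.

We say that Assumption \ref{ass:pe} holds \emph{on each update interval} if \eqref{eq:pe}, with $\tp_i=p_i(k)-\ps$, holds for all $i$, all $k\in\mathbb N$ and all $t\in[t_k+T_f,t_{k+1})$.

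\subsection{Convergence guarantees}

\begin{thm}\label{thm:dynamic}
Consider the plant \eqref{eq:plant} and the scheme of Section \ref{sec:dyndesc}. Let $h$ be continuous and let Assumptions \ref{ass:bounded} and \ref{ass:lyap} hold. Given $\Delta_{\tx},\Delta_x,\Delta_u>0$, a pair $(\alpha_{\ty},T_f)$, margins $\nu_{\tp},\nu_{\tx}>0$ and $\alpha\in(0,1)$, there are $T^\star,\Kb>0$ and $N^\star,k^\star\in\mathbb N$ with the following property. If $N\ge N^\star$ and $T_d\ge T^\star$, every solution that satisfies \eqref{eq:data}, and Assumption \ref{ass:pe} on each update interval, obeys \eqref{eq:concl} with $T=k^\star T_d$. \hfill$\Box$
\end{thm}

\begin{rem}
The proof shows that $\Kb$ bounds the errors of all $N$ observers. This step uses no excitation, and $\Kb$ does not depend on $(\alpha_{\ty},T_f)$. One may therefore take the pair that \cite[Assumption 3]{cnpk} attaches to the bounds $(\Kb,K_x,\Delta_u)$. By time invariance, the PE hypothesis of Theorem \ref{thm:dynamic} then holds whenever each shifted input $u(t_k+\cdot)$ achieves \eqref{eq:pe} for all constant samples and all initial conditions within these bounds. This is automatic under \cite[Assumption 3]{direct}, which asks for \eqref{eq:pe} for every bounded input.
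\end{rem}

\section{Illustrative examples: The role of the three provisos}\label{sec:examples}

We now justify the three points listed in the Introduction. In every example $\Theta=[0,4]$, $\ps=0$, the state is scalar, and
\[
\hat f(x,p,u,y)=f(x,p,u)=-x+w(x,p,u),\qquad|w(x,p,u)|\le p(1+|u|).
\]
The plant is thus $\dot x=-x$, and Assumption \ref{ass:bounded} holds. Since $2\xi(-\xi+w)\le-\xi^2+w^2$, Assumption \ref{ass:lyap} holds with $V_p(\xi)=\xi^2$ and $\tilde\gamma(q,x,u)=q^2(1+|u|)^2$.

The two dynamic examples use $\alpha=1/2$ and the solution with $x(0)=\hat x_i(0)=0$. Their samples are $p_i(0)=4(i-1)/N$ and, if $k\ge1$ and $\Theta(k)=[a,b]$, $p_i(k)=b-(b-a)(i-1)/N$. Condition \eqref{eq:dynsampling} holds with $\pi(s,N)=4s/(N+1)$. In both examples, observer~1 is the only one whose output error vanishes identically on $[0,t_1)$, so that
\begin{equation}\label{eq:firststep}
\Theta(1)=[0,1],\qquad p_1(1)=1,\qquad\hat x_1(t_1)=0.
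\end{equation}

\subsection{Continuity of the output map}
Let $w=0$, $h(x,0)=0$ and $h(x,p)=5-p$ for $p>0$. Then $|\ty_i|\ge p_i/4$, so \eqref{eq:pe} always holds with $T_f=1$ and $\alpha_{\ty}(r)=r^2/16$. However, the static samples $p_i=4i/N$ give $\hat p(t)=4$ for all $t>0$ and all $N$.

\subsection{Dependence of the settling time on the update period}
Let $w=p$ and $h(x,p)=x$. While $p_i$ is constant, $\ty_i(t)-p_i$ is a multiple of $e^{-t}$. Hence \eqref{eq:pe} holds for all inputs and initial conditions, for static samples and on each update interval, with
\[
T_f=1,\qquad\alpha_{\ty}(r)=\kappa r^2,\qquad\kappa:=\min_{b\in\mathbb R}\int_0^1(1+be^{-s})^2ds>0.
\]
At time $t_1$ we have $\ty_1=0$ and $\ty_i=p_i(0)(1-e^{-T_d})>0$ for $i>1$. Observer~1 is therefore the unique minimiser just after the reset, and $\hat p(t)=1$ there by \eqref{eq:firststep}. If $\nu_{\tp}<1$, the settling time must exceed $T_d$, whatever the value of $N$.

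\subsection{Excitation after an update}
Let $w=\max\{-p,\min\{x,p\}\}+pu$ and $h(x,p)=(x,\,p(1-p))$. Given the bounds in \eqref{eq:data}, choose $\tau$ with $\tau\Delta_u\ge2(\Delta_x+\Delta_{\tx})+1$ and $\Delta_xe^{-\tau}\le1/4$. Let $u=\Delta_u$ on $[0,\tau)$ and $u=0$ afterwards.

Consider first a sample $p_i$ that is constant from time zero, with any initial conditions allowed by \eqref{eq:data}. If $p_i\le1/2$, the second output gives $|\ty_i|\ge p_i/2$. If $p_i\ge1/2$, then $\dot{\hat x}_i\ge u/2$ whenever $\hat x_i\le1/2$, so $\hat x_i(t)\ge1/2$ and $|\ty_i(t)|\ge1/4$ for $t\ge\tau$. Thus Assumption \ref{ass:pe} holds for all static samples, with $T_f=\tau+1$ and $\alpha_{\ty}(r)=(r/16)^2$.

Now run the dynamic policy with any $N$ and any $T_d\ge\tau$. On $[t_1,t_2)$ the input is zero, and \eqref{eq:firststep} gives $\hat x_1=0$ and $\ty_1=0$. Every other sample lies in $(0,1)$ and has a nonzero output error. Hence $\hat p(t_2^-)=1$ and $\Theta(2)=[1/2,1]$, so the parameter error is at least $1/2$ for all $t\ge t_2$. Excitation of the observers that start at time zero with constant samples is therefore not sufficient for the dynamic policy.

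\section{Conclusions}\label{sec:concl}

For a bounded plant with a continuous output map, robust exponential observers and persistently exciting output errors, the convergence of the supervisory observer reduces to one fact: over a long horizon, an observer that scores no worse than an almost correct one is itself almost correct. The static theorem is a direct application of this fact. The dynamic theorem uses it on finitely many update intervals, after which the nesting of the boxes and a dwell-time estimate suffice. We have not considered measurement noise, for which a residual error is to be expected \cite{meijer}.

\appendix

\subsection{Proof of Theorem \ref{thm:static}}

Take $K_x$ from Assumption \ref{ass:bounded}, let $D$ be the diameter of $\Theta$, and set $c:=a_2/a_1$,
\[
g(r):=\frac{1}{a_1\lambda_0}\max_{|q|\le r,\ |x|\le K_x,\ |u|\le\Delta_u}\tilde\gamma(q,x,u),\qquad
\Kb^2:=c\Delta_{\tx}^2+(2c+1)g(D).
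\]
Since $\tilde\gamma$ is uniformly continuous on compact sets and vanishes at $q=0$, we have $g(r)\to0$ as $r\to0$. Suppose that, on $[s,t)$, the sample $p_i$ is constant, $|\tp_i|\le r$, $|x|\le K_x$ and $|u|\le\Delta_u$. By Assumption \ref{ass:lyap}, $v:=V_{p_i}(\tx_i)$ satisfies $\dot v\le-\lambda_0v+a_1\lambda_0g(r)$ there. Integrating gives
\begin{equation}\label{eq:basic}
|\tx_i(t)|^2\le c\,e^{-\lambda_0(t-s)}|\tx_i(s)|^2+g(r).
\end{equation}

A \emph{comparison of length $t\ge T_f$} is a solution on $[0,t]$ of the plant and of two observers $i,j$, possibly equal, with constant samples in $\Theta$, such that
\begin{itemize}
\item $|x|\le K_x$, $|u|\le\Delta_u$ and $|\tx_i|,|\tx_j|\le\Kb$ on $[0,t]$;
\item at time $t$, observer $i$ satisfies \eqref{eq:pe}, and the signals \eqref{eq:mu} satisfy $\mu_i(t)\le\mu_j(t)$.
\end{itemize}

\begin{lem}\label{lem:compare}
Let $h$ be continuous and let Assumption \ref{ass:lyap} hold. For every $\nu>0$ there are $\delta>0$ and $\tau>T_f$ such that every comparison of length $t\ge\tau$ with $|\tp_j|\le\delta$ satisfies $|\tp_i|\le\nu$ and $|\tx_i(t)|\le\nu$. \hfill$\Box$
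\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
Otherwise, for some $\nu>0$, there is a sequence of comparisons that all violate the conclusion and along which $t\to\infty$ and $\tp_j\to0$. We omit the index of the sequence; all limits are taken along it.

For each fixed $s\ge0$, \eqref{eq:basic} gives
\[
|\tx_j(t-s)|^2\le c\Kb^2e^{-\lambda_0(t-s)}+g(|\tp_j|)\to0.
\]
The map $h$ is bounded and uniformly continuous on the compact set $\mathcal H(0,K_x+\Kb)\times\Theta$. Hence $\ty_j=h(x+\tx_j,p_j)-h(x,\ps)$ is bounded uniformly along the sequence, and $\ty_j(t-s)\to0$ for each fixed $s$. The weight in \eqref{eq:mu} is at least $e^{-\lambda T_f}$ on $[t-T_f,t]$, so \eqref{eq:pe} yields
\begin{equation}\label{eq:chain}
e^{-\lambda T_f}\alpha_{\ty}(|\tp_i|)\le\mu_i(t)\le\mu_j(t)=\int_0^te^{-\lambda s}|\ty_j(t-s)|^2\,ds.
\end{equation}
The integrand, extended by zero for $s>t$, tends to zero pointwise and is bounded by a fixed multiple of $e^{-\lambda s}$. By dominated convergence, the integral tends to zero. Thus $\tp_i\to0$, and then $|\tx_i(t)|^2\le c\Kb^2e^{-\lambda_0t}+g(|\tp_i|)\to0$ by \eqref{eq:basic}. This contradicts the choice of the sequence.
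\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:static}]
By \eqref{eq:basic} with $s=0$ and $r=D$, all state errors are bounded by $\Kb$. Take $\delta$ and $T:=\tau$ from Lemma \ref{lem:compare} with $\nu=\min\{\nu_{\tp},\nu_{\tx}\}$. By \eqref{eq:dense}, there is $N^\star$ such that, for every $N\ge N^\star$, some sample satisfies $|\tp_j|\le\delta$. For each $t\ge T$, the observers $i=\sigma(t)$ and $j$ form a comparison of length $t$, and the lemma gives \eqref{eq:concl}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dynamic}}

Keep $c$, $g$, $D$ and $\Kb$ as above. Choose $m\ge1$ so large that
\begin{equation}\label{eq:m}
2\Delta(m)\le\nu_{\tp},\qquad c\,2^{-m}\Kb^2+(2c+1)g(2\Delta(m))\le\nu_{\tx}^2.
\end{equation}
Take $\delta$ and $\tau$ from Lemma \ref{lem:compare} with $\nu=\Delta(m)$. Choose $T^\star\ge\tau$ with $ce^{-\lambda_0T^\star}\le1/2$, choose $N^\star$ with $\pi(\Delta,N)\le\delta$ for all $N\ge N^\star$, and put $k^\star:=2m$. Let $N\ge N^\star$ and $T_d\ge T^\star$.

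\emph{State errors across updates.} Suppose that all samples used from time $t_k$ on are within $r$ of $\ps$. Then \eqref{eq:basic} gives $|\tx_i(t_{l+1})|^2\le\frac12|\tx_i(t_l)|^2+g(r)$ for $l\ge k$, whence $|\tx_i(t_{k+n})|^2\le2^{-n}|\tx_i(t_k)|^2+2g(r)$ for $n\in\mathbb N$. Applying \eqref{eq:basic} once more, from the last update time up to $t$, we obtain
\begin{equation}\label{eq:switched}
|\tx_i(t)|^2\le c\,2^{-n}|\tx_i(t_k)|^2+(2c+1)g(r)\qquad\forall t\ge t_{k+n}.
\end{equation}
With $k=n=0$ and $r=D$, this shows that all state errors are bounded by $\Kb$ at all times.

\emph{The first $m$ updates retain $\ps$.} We have $\ps\in\Theta(0)$. Suppose that $k<m$ and $\ps\in\Theta(k)$. By \eqref{eq:dynsampling}, some sample $p_j(k)$ is within $\delta$ of $\ps$. Let $i$ be the minimiser that defines $\hat p(t_{k+1}^-)$. Moving the time origin to $t_k$ and taking left limits at $t_{k+1}$, we see that observers $i$ and $j$ form a comparison of length $T_d\ge\tau$. Lemma \ref{lem:compare} gives
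\[
|\hat p(t_{k+1}^-)-\ps|\le\Delta(m)\le\Delta(k+1),
\]
so $\ps\in\Theta(k+1)$ by \eqref{eq:boxes}. By induction, $\ps\in\Theta(m)$.

\emph{Afterwards every observer is accurate.} The box $\Theta(m)$ has diameter at most $2\Delta(m)$, and it contains $\ps$ and every sample used from time $t_m$ on. Hence $|\hat p(t)-\ps|\le2\Delta(m)\le\nu_{\tp}$ for $t\ge t_m$. Finally, \eqref{eq:switched} with $k=n=m$ and $r=2\Delta(m)$, together with \eqref{eq:m}, gives $|\tx_i(t)|\le\nu_{\tx}$ for every $i$ and all $t\ge t_{2m}=k^\star T_d$. \hfill$\Box$

\begin{rem}
The same argument gives explicit bounds under the regularity used in \cite{cnpk}. If $h$ is locally Lipschitz, there is $L>0$ such that $|\ty_j|^2\le L(|\tx_j|^2+|\tp_j|^2)$ in every comparison. When $|\tp_j|\le\delta$, inserting \eqref{eq:basic} into \eqref{eq:chain} gives
\[
e^{-\lambda T_f}\alpha_{\ty}(|\tp_i|)\le Lc\Kb^2\,t\,e^{-\min\{\lambda,\lambda_0\}t}+\frac{L}{\lambda}\big(g(\delta)+\delta^2\big).
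\]
\end{rem}

\begin{rem}
Suppose that \eqref{eq:dynsampling} holds with $\pi(\Delta(k),N)$ on the right, as it does for uniform grids. Step $k$ of the induction may then use the constants $\delta_k,\tau_k$ that Lemma \ref{lem:compare} gives for $\nu=\Delta(k+1)$. Besides $ce^{-\lambda_0T_d}\le1/2$, it suffices that $\pi(\Delta(k),N)\le\delta_k$ and $T_d\ge\tau_k$ for $k<m$. Each grid then only has to locate $\ps$ to within the size of the next box, which is how zooming can save observers.
\end{rem}

\end{document}
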